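# Tight space bounds for 2-approximate K-center in a single pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much space is needed to solve the metric $K$-center problem within a factor of exactly 2 in one pass over $n$ points. For every fixed $K\ge 3$ the answer, in the oracle distance model, is $\Theta\big(n^{1-1/(\lfloor K/2\rfloor+1)}\big)$ points. The algorithm is deterministic, runs in polynomial time and assumes nothing about the range or precision of the distances. The lower bound holds for randomized algorithms with unlimited time and unlimited memory for everything other than points. When $K$ grows with $n$, we show that $o(n)$ space suffices if and only if $K=n^{o(1)}$. This settles a question posed by Guha (ICDT 2009).

## 1 Introduction

In the **$K$-center problem** we are given $n$ points of a metric space. We must choose at most $K$ of them as centers so as to minimize the *radius*, the largest distance from a point to its nearest center. Let $\mathcal E^*$ denote the optimum radius. Factor 2 is achieved offline by the algorithms of Gonzalez [6] and of Hochbaum and Shmoys [9], and any smaller factor is NP-hard [10]. If $\mathcal E^*$ is known, factor 2 is also easy in a stream: keep each point that is farther than $2\mathcal E^*$ from the points kept so far. The whole difficulty is that $\mathcal E^*$ is not known until the stream ends.

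Charikar, Chekuri, Feder and Motwani [3] dealt with this by doubling an estimate of $\mathcal E^*$, and obtained factor 8 in $O(K)$ space. Guha [7] and McCutchen and Khuller [11] used a finer grid of estimates and obtained factor $2+\epsilon$ in $O(\frac K\epsilon\log\frac1\epsilon)$ space. Guha also showed that any factor below 2 requires $\Omega(n)$ bits, even for $K=1$. This leaves the factor 2 itself, which he singled out as an open problem.

**Question 1.** *Can a single pass algorithm, possibly randomized, match the offline factor of 2 in $o(n)$ space? If so, how much space does it need?*

No fixed grid of estimates gives factor 2, so the streaming algorithms above do not address the question. Neither does the other lower bound for $K$-center in [7], which gives $\Omega(K^2)$ points for deterministic algorithms that must also estimate the radius of each cluster. We are not aware of a published sublinear upper bound for any $K\ge3$, or of a published lower bound for factor 2 that grows with $n$. Aghamolaei and Ghodsi [1] consider factor 2 in the massively parallel model, where machines keep their data between rounds. Polynomial lower bounds are known for sliding windows, due to Cohen-Addad, Schwiegelshohn and Sohler [4] and to Giliberti, Hajiaghayi and Monemizadeh [5]. Those bounds rely on the expiry of points.

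We work in the *oracle distance model* of [7], in the form used in [4, 5]. Points are opaque objects. An algorithm may ask for the distance between any two points that it currently stores. A discarded point cannot be recovered, and the centers reported at the end must be stored points. Our upper bounds count both stored points and auxiliary words, where a word holds a distance, a pointer or a counter. Our lower bounds count only stored points. Let $\mathsf S(n,K)$ be the least number of points that an algorithm must be able to store in order to return radius at most $2\mathcal E^*$, with probability at least $2/3$, on every insertion only stream of at most $n$ points.

**Our Contribution:** For $K\le2$ constant space suffices, since Gonzalez's algorithm then needs only the first point and the point farthest from it. We answer Question 1 for the remaining $K$.

1. For every fixed $K\ge3$,
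$$\mathsf S(n,K)=\Theta\left(n^{1-\frac1{\lfloor K/2\rfloor+1}}\right).$$
Thus three centers need $n^{1/2}$ space, four or five need $n^{2/3}$, six or seven need $n^{3/4}$, and so on. The upper bound is deterministic, and its constant does not depend on $K$ (Theorem 2). The lower bound is within a factor $O(\min\{K,\log n\}^2)$ of it for all $3\le K\le n/2$ (Theorem 5).

2. For large $K$ we show that $\mathsf S(n,K)$ is $O(n/\log_Kn)$ and $\Omega(n/(\log_Kn)^2)$ (Theorems 3 and 6). Hence sublinear space is possible exactly when $K=n^{o(1)}$.

3. Suppose the input is divided among $P$ players, each of whom sends one message to the next. For fixed $K\ge3$, messages of $\Theta(P^{\lfloor K/2\rfloor})$ points are necessary and sufficient, however large the input is (Corollary 1).

As for *techniques*, the algorithm reads the stream in $p$ blocks and grows a tree of partial solutions that serves all real values of $\mathcal E^*$ at once. A direct implementation branches $p$ ways for each new center, according to the block in which that center is first needed. Our main algorithmic observation is that $O(p)$ branches can pay for *two* centers. Suppose two points are far from a partial solution and from each other. Then they lie in two new optimal clusters, so whichever center is added next, one of them can be added after it.

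The lower bound uses two metrics that a small space algorithm cannot tell apart. The first forces the algorithm to choose exactly one center from each of $K$ groups. The second has a slightly larger optimum and contains a few hidden outliers. Covering these outliers with one center per group forces the solution down a random path in a tree, at a price of two groups per level. This matches the two centers per branching in the algorithm.

Several ingredients have precedents. Clustering a stream block by block goes back to [8], and continuing a separate greedy scan from every prefix of a block's centers appears in [5]. Branching on unknown cluster membership is familiar from Bădoiu, Har-Peled and Indyk [2]. Guha [7] exploits the freedom to choose distances to discarded points. The closest lower bound is that of [5], which perturbs the distances of a few random points in a secret phase and couples the run with an unperturbed one. We use the same kind of coupling. The new ingredients are the sharing of one branching between two centers, the pair of metrics, and the tree.

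**Roadmap:** Section 2 gives the algorithms. Section 3 proves a lower bound for a sequence of players, and Section 4 derives the streaming lower bounds from it.

## 2 Upper bounds

Both of our algorithms fit one framework, which we describe first. Throughout this section $K\ge2$.

### 2.1 The setup: Colors and candidates

For the analysis, fix an optimal solution and *color* each input point by its nearest optimal center, breaking ties arbitrarily. Let $r^*=2\mathcal E^*$. Two points of the same color are within distance $r^*$. Hence for any input point $y$ and any list $D$ of input points,

$$d(y,D)>r^*\quad\Longrightarrow\quad\text{the color of }y\text{ does not occur in }D.\tag{1}$$

A list is *rainbow* if its entries have distinct colors. By (1), a rainbow list of length $K$ is within $r^*$ of every input point. The algorithm knows neither the colors nor $r^*$.

The stream is cut into consecutive nonempty blocks $X_1,\dots,X_p$. The algorithm maintains *candidates*. A candidate is a list $D$ of at most $K$ points, together with a number $\operatorname{rad}(D)$. We write $|D|$ for its length and $D+y$ for the list with $y$ appended. Initially there is one candidate, which consists of the first point of the stream and has $\operatorname{rad}=0$. Block $X_t$ is handled as follows.

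- *Read.* Store all of $X_t$.
- *Extend.* Create some new candidates. Each has the form $D+y$, for an existing candidate $D$ and a stored point $y$, and starts with the current value of $\operatorname{rad}(D)$. We call it a *child* of $D$. The candidate $D$ is kept.
- *Update.* For every candidate $D$, replace $\operatorname{rad}(D)$ by $\max\{\operatorname{rad}(D),\max_{x\in X_t}d(x,D)\}$. Discard the points that belong to no candidate.

At the end we return a candidate with the least value of $\operatorname{rad}$.

By induction, every point of a completed block is within $\operatorname{rad}(D)$ of $D$. So the output is a 2 approximation as soon as *some* candidate ends with $\operatorname{rad}\le r^*$. A candidate is represented by its last point, a pointer to its parent and $O(1)$ further words. The space used is therefore proportional to the block size plus the number of candidates.

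Call a candidate *good* at a given moment if it is rainbow and has $\operatorname{rad}\le r^*$. The initial candidate is good when it is created.

### 2.2 The solution: The TwoStep Algorithm

A *leader* is a candidate whose length is odd and less than $K$. Figure 1 specifies the Extend step.

---

**Algorithm TwoStep** (the Extend step for block $X_t$):

Perform the following once for every leader $D$, including leaders created during this block. All quantities are private to $D$, and block indices start from the block in which $D$ was created.

1. Let $y_t$ be a point of $X_t$ farthest from $D$, and let $\alpha_t=d(y_t,D)$. Create the child $D+y_t$. If $|D|+1=K$, skip the remaining steps.

2. Choose $i\le t$ and $z\in X_t$ to maximize $\min\{\alpha_i,\ d(z,D+y_i)\}$. Let $\beta_t$ be the maximum, and let $Q_t=\{y_i,z\}$.

3. For real $r\ge0$, let $t_1(r)$ be the first index $j$ with $\alpha_j>r$, and let $t_2(r)$ be the first index $j$ with $\beta_j>r$, when these exist. For every $j\le t$ such that $(t_1(r),t_2(r))=(j,t)$ for some $r$, and for every $w\in Q_t$, create the child $(D+y_j)+w$ of $D+y_j$.

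---

*Figure 1: The TwoStep Algorithm*

Step 3 needs no search over $r$. A suitable $r$ exists exactly when $\min\{\alpha_j,\beta_t\}$ exceeds $0$, all $\alpha_i$ with $i<j$, and all $\beta_i$ with $i<t$. The numbers $\alpha_t,\beta_t$ are stored with the child $D+y_t$.

**Theorem 1.** *Let $L=\lfloor K/2\rfloor$. For any division of the input into $p$ blocks, the TwoStep algorithm returns at most $K$ centers with radius at most $2\mathcal E^*$. It creates at most $2(4p)^L$ candidates and runs in time $O(Kn(4p)^L)$.*

**Proof:** Among the candidates of odd length that are good when created, let $D$ be a longest one. We show that $D$ or one of its children ends with $\operatorname{rad}\le r^*$.

Suppose every point in the block where $D$ was created, and in all later blocks, is within $r^*$ of $D$. Then $D$ itself ends with $\operatorname{rad}\le r^*$. This covers the case $|D|=K$. Otherwise $D$ is a leader and $j=t_1(r^*)$ exists. Since $\alpha_i\le r^*$ for $i<j$, we still have $\operatorname{rad}(D)\le r^*$ during the Extend step of block $j$. By (1), the child $D'=D+y_j$ is good when created. If $|D'|=K$ then $D'$ is within $r^*$ of every point and we are done. So assume $|D|+2\le K$.

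Because $\alpha_j>r^*$, the choice in step 2 gives, for every $t\ge j$,

$$\beta_t\le r^*\quad\Longrightarrow\quad d(z,D')\le r^*\ \text{ for all }z\in X_t.\tag{2}$$

If $t_2(r^*)$ does not exist, then (2) shows that $D'$ ends with $\operatorname{rad}\le r^*$, as required.

Suppose instead that $t=t_2(r^*)$ exists. Then $t\ge j$, since $\beta_t>r^*$ requires $\alpha_i>r^*$ for some $i\le t$. By (2), $D'$ is still good during the Extend step of block $t$. The two points of $Q_t$ are farther than $r^*$ from $D$ and from each other. They therefore have two distinct colors, neither of which occurs in $D$. At least one of them, say $w$, also differs in color from $y_j$. Step 3 creates $D'+w$, because $r^*$ is a suitable value of $r$ for the pair $(j,t)$. This candidate is good when created and has length $|D|+2$, contradicting the choice of $D$. The approximation guarantee follows.

We now count candidates. A leader has at most $p$ children. The functions $t_1$ and $t_2$ are both nondecreasing in $r$. Hence distinct pairs $(t_1(r),t_2(r))$ have distinct sums, and there are at most $2p-1$ such pairs. So a leader has fewer than $4p$ grandchildren over the whole run. It follows that at most $(4p)^i$ leaders have length $2i+1$. Since $2i+1<K$ implies $i\le L-1$, the number of candidates is at most

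$$1+5p\sum_{i=0}^{L-1}(4p)^i\ \le\ 1+\tfrac53(4p)^L\ \le\ 2(4p)^L.$$

Finally, each input point is compared with each candidate $O(1)$ times, and each comparison takes $O(K)$ time. This dominates the cost of step 3. □

### 2.3 Applications I: Few centers

It remains to balance the block size against the number of candidates.

**Theorem 2** (Upper bound)**.** *There is a deterministic single pass 2 approximation for $K$-center that uses $s=O\big(n^{1-1/(\lfloor K/2\rfloor+1)}\big)$ space and $O(Kns)$ time. The hidden constants are absolute.*

**Proof:** Let $L=\lfloor K/2\rfloor$ and $x=n^{1/(L+1)}$. If $x<4$, store all $n\le4x^L$ points and run Gonzalez's algorithm. Otherwise let $p=\lfloor x/4\rfloor\ge x/8$ and use blocks of $\lceil n/p\rceil=O(x^L)$ points. By Theorem 1 there are at most $2x^L$ candidates. □

For fixed $K$ the algorithm need not know $n$, because TwoStep never uses the value of $p$. Give block $t$ exactly $t^L$ points. When block $t$ begins, at least $(t-1)^{L+1}/(L+1)$ points have been read, and the space used during this block is $O((4t)^L)$. This gives the same bound with a constant depending on $K$.

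### 2.4 Applications II: Many centers

Theorem 2 saves only a constant factor once $K$ is of order $\log n$. In that range it is better to branch once per block.

**Theorem 3** (Upper bound for large $K$)**.** *For $2\le K\le n$ there is a deterministic, polynomial time, single pass 2 approximation for $K$-center that uses $O(n/\log_Kn)$ space.*

**Proof:** Use the following Extend step. Starting from each candidate present at the beginning of block $t$, repeatedly append a point of $X_t$ farthest from the current list, until the length is $K$. Every list along the way becomes a candidate. The number of candidates grows by a factor of at most $K$ per block, so it never exceeds $K^p$.

Suppose $D$ is good at the beginning of the block. Follow its chain of extensions for as long as the appended point is farther than $r^*$ from the current list. By (1) these lists are rainbow. The last of them is within $r^*$ of all of $X_t$, either because its farthest point is within $r^*$ or because it has length $K$. So it is good after the Update step. By induction some candidate is good at the end.

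If $\log_Kn<2$, store the whole input. Otherwise take $p=\lfloor\frac12\log_Kn\rfloor$. The space is $O(n/p+\sqrt n)=O(n/\log_Kn)$. □

Both proofs use the optimal solution only through (1). The guarantees therefore also hold against an optimum whose centers may lie anywhere in the ambient metric space.

## 3 Lower bound for a sequence of players

Consider the following *relay* problem. The input is divided into blocks, one for each player, and the players act in order. A player has access to its own block and to the points it receives, and may ask for any distance among these. It forwards at most $s$ of these points to the next player, together with an arbitrarily long bit string. The last player reports at most $K$ of the points to which it has access. A streaming algorithm that stores at most $s$ points gives such a protocol.

**The roadmap:** The points of all players but the last are copies of the nodes of a tree with $N$ leaves. The last player's points single out a random leaf. We define two metrics, $d_0$ and $d_1$, that differ only at a few random *special* points, and only in their distances to later blocks. Unless a special point is forwarded, the protocol gives the same answer for both. We then show that an answer acceptable for both must contain a copy of the chosen leaf.

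The case $b=1$ of the next theorem is enough for fixed $K$, and may be assumed on a first reading.

**Theorem 4.** *Let $L,b,p_1,\dots,p_L$ be positive integers, and let $N=b^L\prod_\ell p_\ell$. Suppose that $N>L$ and*
$$K\ \ge\ \max\{L(b+1),\ Lb+2\}.$$
*Consider $1+\sum_\ell p_\ell$ players with $N$ points each, followed by a last player with $K$ points. Every randomized relay protocol that returns a 2 approximation with probability at least $2/3$ has*
$$s\ \ge\ \frac N{6(L+1)}.$$
*This holds even if all distances between distinct points lie in $[1,3]$.*

We construct the instances in Sections 3.1–3.3 and prove the theorem in Section 3.4.

### 3.1 The tree

A *node* of depth $\ell$, where $0\le\ell\le L$, is a string of $\ell$ letters whose $i$-th letter is a pair in $[p_i]\times[b]$. The empty string is the root, and the parent of any other node is obtained by deleting its last letter. If that letter is $(t,\tau)$, the node has *time* $t$ and *type* $\tau$. Letters, and nodes of equal depth, are ordered lexicographically. Number the $N$ leaves from $1$ to $N$ in this order. Set $\rho(\text{root})=2$, and for every other node set

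$$\rho(u)=2+\frac{\text{number of the last leaf in the subtree of }u}{N}.$$

Two nodes are *linked* in the following cases:

- they are equal;
- they have the same positive depth and the same type;
- one of them, $w$, is exactly one level deeper than the other, $u$, and $u$ strictly precedes the parent of $w$.

The first block consists of $N$ copies of the root. Then, for $\ell=1,\dots,L$, and within each $\ell$ for $t=1,\dots,p_\ell$, there is a block of $N$ points containing equally many copies of each node of depth $\ell$ and time $t$. This is possible because the number of such nodes divides $N$. We call all these points *tree points*. A tree point has the depth, time and type of its node. For distinct tree points $x,y$ that are copies of $u,w$, put

$$d_0(x,y)=\begin{cases}2&\text{if }u,w\text{ are linked,}\\ \max\{\rho(u),\rho(w)\}&\text{otherwise.}\end{cases}$$

These distances lie in $[2,3]$, and they involve no random choices.

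### 3.2 The first metric

Choose $\theta\in[N]$ uniformly at random. Let $v_0,\dots,v_L$ be the path from the root to leaf $\theta$, and let $V_\ell$ be the set of copies of $v_\ell$. Define

$$r_0=2+\frac{\theta-1}N,\qquad r_1=2+\frac{\theta-1/2}N,\qquad r_2=2+\frac\theta N.$$

Thus $2\le r_0<r_1<r_2\le3$. A node of depth $\ell\ge1$, and each of its copies, is called *left* if the node strictly precedes $v_\ell$. We have

$$\rho(u)\le r_0\ \text{ for every left node }u,\qquad\rho(v_\ell)\ge r_2\ \text{ for }1\le\ell\le L.\tag{3}$$

For $\ell\ge1$, let $A_\ell$ be the set of points of depth $\ell$ that are not left and have the same type as $v_\ell$. It is the disjoint union of three sets:

- $V_\ell$;
- the *siblings* $W_\ell$, whose nodes have parent $v_{\ell-1}$ and differ from $v_\ell$;
- the *cousins* $C_\ell$, whose nodes have a parent that strictly follows $v_{\ell-1}$.

Note that $C_1$ is empty. A sibling has the same type as $v_\ell$ and a larger last letter, so it has a larger time. Hence *every point of $W_\ell$ is in a later block than $V_\ell$.*

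Partition the tree points into the following *groups*, some of which may be empty.

1. The set $O$, consisting of $V_0$ and all left points.
2. For each $1\le\ell<L$, the two sets $V_\ell\cup C_{\ell+1}$ and $W_\ell$.
3. The set $V_L\cup W_L$.
4. For each $1\le\ell\le L$ and each type $\tau$ other than that of $v_\ell$, the set of points of depth $\ell$ and type $\tau$ that are not left.

This makes $1+2(L-1)+1+L(b-1)=L(b+1)$ groups. Add empty groups until there are exactly $K$. Any two points of a group are within distance $r_0$. For $O$ this follows from (3), and in every other group all nodes are pairwise linked.

The last block contains one new point for each group, its *hub*. Under $d_0$, a hub is at distance $r_0/2$ from the tree points of its group and at distance $r_1$ from all other points, including the other hubs. From now on a hub counts as a member of its group.

To verify triangle inequalities, call a pair of distinct points *short* if its distance is less than 2. When all distances lie in $[1,3]$, the inequality $d(x,y)\le d(x,w)+d(w,y)$ can fail only if both $\{x,w\}$ and $\{w,y\}$ are short.

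**Lemma 1.** *The function $d_0$ is a metric with optimum radius at most $r_0/2$. Any set of at most $K$ centers with radius less than $r_1$ under $d_0$ contains exactly one point of each group.*

**Proof:** The only short pairs join a hub to a tree point of its group. If $\{x,w\}$ and $\{w,y\}$ are distinct short pairs, then $w$ is a hub and $x,y$ lie in its group. So $d_0(x,y)\le r_0=d_0(x,w)+d_0(w,y)$.

The $K$ hubs form a solution of radius $r_0/2$. A center at distance less than $r_1$ from a hub belongs to the group of that hub, and the $K$ groups are disjoint. □

### 3.3 The second metric

Choose $L+1$ distinct points $h_0,g_1,\dots,g_L$ uniformly at random from $V_0$. For each $1\le\ell\le L$, choose $h_\ell$ uniformly from $V_\ell$. These $2L+1$ points are *special*.

The function $d_1$ agrees with $d_0$ except on pairs consisting of a special point and a point $y$ *in a later block*. On those pairs,

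$$d_1(h_\ell,y)=\begin{cases}r_1/2&\text{if }\ell=0\text{ and }y\in\{h_1,\dots,h_L\},\\ 2&\text{if }\ell\ge1\text{ and }y\in\{h_1,\dots,h_L\},\\ 3&\text{otherwise,}\end{cases}$$

$$d_1(g_\ell,y)=\begin{cases}r_1/2&\text{if }y\text{ is a hub or }y\in A_\ell\setminus\{h_\ell\},\\ 2&\text{otherwise.}\end{cases}$$

The points $h_\ell$ are the hidden outliers, and together they form one new cluster. The points $g_\ell$ allow the remaining points to be covered with fewer centers, which makes room for that cluster.

**Lemma 2.** *The function $d_1$ is a metric with optimum radius at most $r_1/2$.*

**Proof:** All distances lie in $[1,3]$. Let $\{x,w\}$ and $\{w,y\}$ be distinct short pairs. Every distance from a point $g_\ell$ is at most 2, so the triangle inequality holds if $x$ or $y$ is one of the $g_\ell$. Assume neither is.

A tree point that is not special has only one short pair whose other end is not a $g_\ell$, namely the pair with its hub. A point $h_\ell$ with $\ell\ge1$ is in only one short pair, with $h_0$. This leaves three cases for $w$.

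- If $w$ is a hub, then $x,y$ are tree points of its group and are not special. So $d_1(x,y)\le r_0=\frac{r_0}2+\frac{r_0}2$.
- If $w=h_0$, then $x,y\in\{h_1,\dots,h_L\}$. So $d_1(x,y)=2\le\frac{r_1}2+\frac{r_1}2$.
- If $w=g_\ell$, then each of $x,y$ is a hub or a point of $A_\ell\setminus\{h_\ell\}$, so $d_1(x,y)=d_0(x,y)$. This equals 2 if both lie in $A_\ell$, and is at most $r_1$ if either is a hub. In both cases it is at most $\frac{r_1}2+\frac{r_1}2$.

Hence $d_1$ is a metric.

Now take as centers $h_0$, the points $g_1,\dots,g_L$, the hub of $O$, and the hubs of the $L(b-1)$ groups in item 4. These are $Lb+2\le K$ points. Within distance $r_1/2$, the point $h_0$ covers every $h_\ell$, and $g_\ell$ covers $A_\ell\setminus\{h_\ell\}$ and all hubs. Every remaining point is either a center or a nonspecial member of a group whose hub was chosen. □

### 3.4 Forcing the path

**Lemma 3.** *Let $F$ be a set of at most $K$ points, none of them special. Suppose that $F$ has radius less than $r_1$ under $d_0$ and radius less than $r_2$ under $d_1$. Then $F$ contains a point of $V_\ell$ for every $0\le\ell\le L$.*

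**Proof:** By Lemma 1, $F$ has exactly one point in each group. For each $\ell$, choose $x_\ell\in F$ with $d_1(x_\ell,h_\ell)<r_2$. Every nonspecial point in a later block than $h_\ell$ is at distance $3\ge r_2$ from it. So $x_\ell$ lies in the block of $h_\ell$ or in an earlier one, and $d_0(x_\ell,h_\ell)=d_1(x_\ell,h_\ell)<r_2$. We show by induction that $x_\ell\in V_\ell$.

The point $x_0$ lies in the first block, which is $V_0$. It is therefore the unique point of $F$ in $O$. In particular, *$F$ contains no left point.*

Let $\ell\ge1$. By (3), the node of $x_\ell$ must be linked to $v_\ell$. Its depth is at most $\ell$, because of the order of the blocks. If its depth were $\ell-1$, it would strictly precede $v_{\ell-1}$. This is impossible for $\ell=1$, and for $\ell\ge2$ it would make $x_\ell$ left. So $x_\ell$ has the same depth and type as $v_\ell$. Since it is not left,

$$x_\ell\in A_\ell=V_\ell\cup W_\ell\cup C_\ell.$$

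It is not in $W_\ell$, whose points lie in later blocks than $h_\ell$. It is not in $C_\ell$ either. Indeed $C_1$ is empty, and for $\ell\ge2$ the unique point of $F$ in the group $V_{\ell-1}\cup C_\ell$ is $x_{\ell-1}\in V_{\ell-1}$. Hence $x_\ell\in V_\ell$. □

**Proof of Theorem 4:** Draw $\theta$ and the special points as above, and run the protocol on $d_0$ and on $d_1$ with the same coins. Each run fails with probability at most $1/3$. So both succeed with probability at least $1/3$.

Now fix the coins and consider the run on $d_0$. Until the last player acts, this run does not depend on $\theta$ or on the special points. Call a tree point *passed* if, in this run, it is forwarded by the player whose block contains it. Define two events:

- $E_1$: some special point is passed;
- $E_2$: the last player receives a point of $V_L$ in the run on $d_0$.

Each block contains at most $s$ passed points. Each of $h_0,g_1,\dots,g_L$ is uniform in the first block, so each is passed with probability at most $s/N$. For $\ell\ge1$, the node $v_\ell$ is uniform among the nodes of depth $\ell$, and these nodes have equally many copies. So $h_\ell$ is uniform among the $p_\ell N$ points of depth $\ell$, of which at most $p_\ell s$ are passed. Therefore $\Pr[E_1]\le(2L+1)s/N$. The last player receives copies of at most $s$ leaves, so $\Pr[E_2]\le s/N$.

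Suppose neither event occurs. Then in the run on $d_0$ no player has access to a special point from an earlier block, so $d_0$ and $d_1$ agree on all pairs available to each player. By induction over the players, the two runs are identical. Their common output $F$ contains no special point and no point of $V_L$. If both runs succeeded, then by Lemmas 1 and 2 the set $F$ would have radius at most $r_0<r_1$ under $d_0$ and at most $r_1<r_2$ under $d_1$. This contradicts Lemma 3.

Thus both runs succeed only if $E_1$ or $E_2$ occurs. Averaging over the coins gives $\frac13\le(2L+2)\frac sN$. □

The same proof works for any fixed success probability above $1/2$, with a different constant. The instances also need little precision: after multiplication by $4N$, every distance is an integer between $4N$ and $12N$.

**Corollary 1** (Relay protocols)**.** *For fixed $K\ge3$ and $P\to\infty$, the least message size of a relay protocol that gives a 2 approximation for $P$ players, on inputs of arbitrary size, is $\Theta(P^{\lfloor K/2\rfloor})$ points.*

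**Proof:** For the upper bound, each player runs TwoStep on its block and forwards the candidates. For the lower bound, apply Theorem 4 with $L=\lfloor K/2\rfloor$, $b=1$ and $p_\ell=\lfloor(P-2)/L\rfloor$, and give any surplus players empty blocks. The condition $K\ge\max\{2L,L+2\}$ holds for all $K\ge3$. □

## 4 Lower bounds for K-center over a stream

By Theorem 4, whenever $K\ge\max\{L(b+1),Lb+2\}$,

$$N\Big(1+\sum_\ell p_\ell\Big)+K\le n\quad\Longrightarrow\quad\mathsf S(n,K)\ge\frac N{12L}.\tag{4}$$

The hypothesis $N>L$ can be dropped here, since a streaming algorithm stores at least one point. We choose the parameters in two ways. For small $K$ the tree branches mainly through times, and for large $K$ it branches mainly through types.

**Theorem 5** (Lower bound)**.** *For $3\le K\le n/2$,*
$$\mathsf S(n,K)=\Omega\left(\frac{n^{1-1/(\lfloor K/2\rfloor+1)}}{\min\{K,\log n\}^2}\right),$$
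*where the hidden constant is absolute. In particular, Theorem 2 is optimal for every fixed $K\ge3$.*

**Proof:** Let $b=1$ and $L=\min\{\lfloor K/2\rfloor,\lceil\log_2n\rceil\}$, so that $K\ge\max\{2L,L+2\}$. We claim that

$$\mathsf S(n,K)\ge\frac{n^{L/(L+1)}}{144L^2}.$$

Let $x=(n/(6L))^{1/(L+1)}$. If $x<1$ then the claimed bound is less than 1, so assume $x\ge1$. Start with every $p_\ell=\lfloor x\rfloor$, and raise them to $\lfloor x\rfloor+1$ one at a time. The product $N$ starts at no more than $x^L$, ends above $x^L$, and at most doubles at each step. So at some step $x^L/2<N\le x^L$. Since each $p_\ell\le2x$, the stream has length at most

$$x^L(1+2Lx)+K\ \le\ 3Lx^{L+1}+\frac n2\ =\ n.$$

By (4), $\mathsf S(n,K)\ge x^L/(24L)\ge n^{L/(L+1)}/(144L^2)$, as claimed.

If $L=\lfloor K/2\rfloor$, this is the theorem. Otherwise $L\ge\log_2n$, so $n^{L/(L+1)}\ge n/2$ and the theorem again follows. □

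**Theorem 6** (Lower bound for large $K$)**.** *For $(\log_2n)^2\le K\le n/2$ we have $\mathsf S(n,K)=\Omega\big(n/(\log_Kn)^2\big)$.*

**Proof:** We may assume that $n$ is large, so that $K\ge512$. Let $L=\lceil2\log_Kn\rceil$ and $x=(n/(6L))^{1/L}$. Then $1\le x\le\sqrt K$, and

$$L\ \le\ 3\log_Kn\ \le\ \frac{3\sqrt K}{\log_2K}\ \le\ \frac{\sqrt K}3.$$

Take $b=\lfloor x\rfloor$. Then $\max\{L(b+1),Lb+2\}\le3Lb\le K$. Since $b^L\le x^L<(2b)^L$, we can choose $p_\ell\in\{1,2\}$ so that $x^L/2<N\le x^L$. The stream has length at most $3Lx^L+K\le n$. By (4), $\mathsf S(n,K)\ge n/(144L^2)$. □

**Corollary 2** (When sublinear space is possible)**.** *Let $K=K(n)$ satisfy $2\le K\le n/2$. A single pass 2 approximation in $o(n)$ space exists if and only if $K=n^{o(1)}$. This holds for both deterministic and randomized algorithms.*

**Proof:** If $K=n^{o(1)}$ then $\log_Kn\to\infty$, and Theorem 3 applies. Otherwise there is a constant $\delta>0$ such that $K\ge n^\delta$ for infinitely many $n$. For all large such $n$, Theorem 6 gives $\mathsf S(n,K)=\Omega(\delta^2n)$. □

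A few questions remain. When $K$ grows with $n$, our bounds differ by factors of up to $O(\log^2n)$. The argument with two metrics says nothing about success probability $1/2$ or less. Such a probability cannot obviously be amplified, because the radius of a proposed solution cannot be checked once the stream has passed. Finally, $K-1$ passes reduce the space to $O(K)$ through Gonzalez's algorithm, and it would be interesting to find the exponent for each number of passes in between.
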